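\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\name}{\textsc{Errata}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Com}{\mathcal{C}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Lr}{\mathcal{L}_{robust}}
\newcommand{\Lo}{\mathcal{L}^*}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\ep}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\brk}{\mathrm{brk}}
\newcommand{\KL}{\mathrm{KL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\name: Worst-Group Learning With Group Labels\\ in Proportion to the Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

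\begin{document}
\maketitle

\begin{abstract}
Training for worst-group accuracy uses group labels, which often cost more than class labels. We determine how many are needed when the learner chooses which examples to annotate and nothing is assumed about how the groups depend on the data. Suppose the best model in a finite class has worst-group error at most a known $\eta$. Then annotating an $\eta$ fraction of the sample gives, up to a universal constant, the minimax excess error of annotating all of it. More generally, $n$ class labels and $m$ chosen group labels are worth $\min\{n,(m+D)/\eta\}$ fully annotated examples, where $D$ is logarithmic in the numbers of models and groups. A lower bound matches this for all $n$ and $m$ when $\eta$ and the smallest group proportion $q$ are at most $1/16$. The upper bound extends to squared and truncated cross-entropy losses, and with a logarithmic factor to VC classes. Our predictor is randomized and lies outside the model class. For some classes, a learner that returns a model from the class, or a mixture of such models, needs about $1/\eta$ times as many group labels. For zero-one loss and a constant number of groups, four batches of annotation and standard training oracles reach excess error $\ep\le\eta$ with the optimal order of labels. A single batch costs a further factor $\min\{1/q,1/\eta\}$ in the worst case, up to a logarithm.
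\end{abstract}

\section{Introduction}
A classifier with low average error can still fail on a small group of the data. When every training example has a group label, group distributionally robust optimization (GDRO) \citep{sagawa} addresses this by minimizing the largest per-group loss. Group labels, however, may require expert annotators or the disclosure of private attributes, so one would like to use few of them.

\citet{barack} studied the case in which $m$ of the $n$ training examples have group labels. Their method, \textsc{Barack}, predicts the missing group labels and runs GDRO on the predictions. It comes close to fully supervised GDRO in experiments. Its basic guarantee, an excess worst-group loss of $\tilde O(1/(q\sqrt m))$ for smallest group proportion $q$, assumes that a perfect group classifier exists. Even so, it does not improve on discarding the examples without group labels, and their sharper bounds need further assumptions. They point out that the relative worth of the two kinds of label is not understood.

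This leads to our question: \textbf{for arbitrary groups, how many group labels are as good as all of them?} We let the learner look at the class-labeled data and decide which examples go to the annotator. The answer is then the number of examples times the best achievable worst-group error.

A correctly classified example adds nothing to the error count of any group. So, once the group proportions are known, \emph{evaluating} a classifier needs group labels only on its mistakes. \emph{Learning} is harder, because the mistakes of the competing models can together cover the whole sample. This obstacle is real: we show that it can remove the entire saving for any learner that must select one of those models. Our method, \name, avoids it by predicting with a vote from which a small amount of dissent has been removed. The mistakes that are too rare in the vote to be worth annotating are then mistakes that the predictor does not make.

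\textbf{Contributions.} Let $\F$ be a finite class, $G$ the number of groups, $D\approx\log(|\F|G)$, and $\eta$ a known upper bound on the optimal worst-group error.
\begin{itemize}
\item We prove that the minimax excess worst-group error with $n$ class labels and $m$ chosen group labels is
\[
\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac{\eta D}{qN}}+\tfrac{D}{qN}\Big\}\Big),\qquad N=\min\Big\{n,\ \frac{m+D}{\eta}\Big\}.
\]
This is the rate of GDRO on $N$ fully annotated examples. The constants are universal and do not depend on the number of classes. The lower bound is for a worst-case $\F$, two groups, and $\eta,q\le1/16$.
\item We prove the upper bound for every bounded loss that obeys a relaxed triangle inequality with constant $\kappa$, with $m/\kappa$ in place of $m$. For binary VC classes with enough class labels, excess error $\alpha\eta$ needs a number of group labels that is independent of $\eta$.
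\item For zero-one loss and excess error $\ep\le\eta$, we give a variant that annotates in four batches and accesses $\F$ only through weighted empirical risk minimization (ERM) and weighted GDRO. It is given $q$, and is optimal in both kinds of label up to a factor $O(G)$.
\item We show what the saving depends on. It is lost if the annotated examples are random or the learner is proper, and it shrinks if there is only one batch (Table~\ref{tab:main}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Worst-case number of group labels for excess worst-group error $\ep\le\eta/512$, with zero-one loss, $\eta,q\le1/16$, constant confidence and unlimited class labels. The first and last rows are tight up to constants, the others up to a logarithmic factor.}
\label{tab:main}
\smallskip
\begin{tabular}{@{}llll@{}}
\toprule
Annotated examples & Group labels & Upper bound & Lower bound\\
\midrule
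Random & $\eta D/(q\ep^2)$ & Lemma~\ref{lem:base} & Theorem~\ref{thm:sep}(a)\\
Chosen adaptively, proper learner & $\eta D/(q\ep^2)$ & Lemma~\ref{lem:base} & Theorem~\ref{thm:sep}(b)\\
Chosen in one batch & $\min\{1/q,1/\eta\}\cdot\eta^2D/(q\ep^2)$ & Theorem~\ref{thm:batch}, Lemma~\ref{lem:base} & Theorem~\ref{thm:sep}(c)\\
Chosen adaptively & $\eta^2D/(q\ep^2)$ & Corollary~\ref{cor:rate} & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}
\subsection{Problem Setup}
The triples $(x_i,y_i,z_i)$, $i\le n$, are IID from an unknown distribution $P$. The class label $y$ lies in a finite set $\Y$, and the group label $z$ lies in $\{1,\dots,G\}$. Each group has proportion $q_g=P(z=g)\ge q>0$. The conditional law of $z$ given $(x,y)$ is arbitrary.

The learner sees every $(x_i,y_i)$ and may request $z_i$ for at most $m$ indices. Unless we say otherwise, each request may depend on the earlier answers. A \emph{batch} is a set of requests submitted together. This freedom of choice is the difference from the setting of \citep{barack}, where the annotated subset is given.

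A model maps $x$ to a prediction in a set $\A$, and the loss is $\ell:\A\times\Y\to[0,1]$. For a randomized predictor we average the loss over its randomness. No predictor sees the group at test time. For a model class $\F$, put
\[
\Ls_g(f)=\E[\ell(f(x),y)\mid z=g],\qquad \Lr(f)=\max_g\Ls_g(f),\qquad \Lo=\min_{f\in\F}\Lr(f).
\]
The \emph{excess} of $\hat f$ is $\Lr(\hat f)-\Lo$. A learner is \emph{proper} if it returns a member of $\F$, or a mixture of members whose weights do not depend on $x$.

We call the loss \emph{$\kappa$-metric}, for $\kappa\ge1$, if
\begin{equation}\label{eq:metric}
\ell(a,y)\le\kappa\big(\ell(a,y')+\ell(b,y')+\ell(b,y)\big)\qquad\text{for all }a,b\in\A,\ y,y'\in\Y.
\end{equation}
Any loss given by a metric, such as the multiclass zero-one loss, has $\kappa=1$. The square of a metric has $\kappa=3$, which covers the squared loss on probability vectors. The truncated cross-entropy $\min\{-\log a_y,B\}/B$ with $B\ge1$ lies between $(1-a_y)/B$ and $2(1-a_y)$. Since $1-a_y$ is a total variation distance, this loss has $\kappa=2B$. So both losses analyzed in \citep{barack} are covered.

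\subsection{Related Work}
\paragraph{Group robustness with few group labels.}
Besides \textsc{Barack}, methods for a given annotated subset use pseudolabels \citep{ssa}, worst-case group assignments \citep{lokhande}, or last-layer retraining \citep{dfr}. \citet{diana} learn proxies for a sensitive attribute that suffice for downstream fair training. Mistakes and disagreements are used to find minority examples in \citep{jtt,self}, and \citet{apod} select examples for sensitive-attribute annotation in order to debias a classifier. We know of no earlier determination of the number of chosen group labels needed for arbitrary groups.

\paragraph{Active learning.}
In \citep{abernethy,haghtalab} the learner can sample from any group it names. In \citep{rittler,zhangzhou} the groups are known and the \emph{class} labels are requested, and the savings depend on a disagreement coefficient or star number. For a single distribution, $d\eta^2/\ep^2$ is a classical lower bound on class-label queries \citep{iwal}. \citet{hanneke} showed that it is the leading term for every VC class, using an algorithm that isolates regions of disagreement. Our last row in Table~\ref{tab:main} is an analogue for group labels, and the second part of Corollary~\ref{cor:vc} uses a similar isolation step. One difference is that class-label queries can number $\Omega(1/\ep)$ even when $\ep=\eta$, whereas our count then stays bounded as $\eta\to0$.

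\paragraph{Small-loss bounds for contextual bandits.}
This is the closest work in technique. A learner that sees an example's weight only when it errs is facing a contextual bandit. \citet{myga} obtained small-loss regret for that problem by truncating small action probabilities and adding auxiliary experts. \citet{marinov} gave an oracle-efficient algorithm for IID losses that damps small probabilities smoothly, and showed that proper algorithms fail. The idea of suppressing the minority of a vote comes from this literature. Its bounds grow with the number of actions and concern a single objective. Our trimming rule uses the observed class label, which removes the dependence on the number of actions and allows real-valued predictions.

\paragraph{Other ingredients.}
Playing multiplicative weights over models against multiplicative weights over groups is standard \citep{haghtalab}. Our damped importance weights are a form of implicit exploration \citep{neu}. The committee in the batch variant plays the role of the exploration distribution of \citet{monster}, and we find it by the local search used for proportional approval voting \citep{pav}. The lower bounds apply standard testing arguments \citep{ehkv,auer} to constructions with hidden groups.

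\section{Method}\label{sec:method}
Let $\F$ be finite, let $\delta\in(0,1)$ be the allowed failure probability, and put
\[
D=\log(20|\F|G/\delta).
\]

\subsection{\name}
Fix a distribution $\pi$ on $\F$ and $\beta\in(0,1/4]$. For an example $(x,y)$, write $\ell_f=\ell(f(x),y)$ and define
\begin{equation}\label{eq:sru}
\sigma_\pi=\inf\Big\{v>0:\ \E_{f\sim\pi}\frac{\ell_f}{v+\beta\ell_f}\le1\Big\},\qquad
r_\pi=\min\{1,\kappa\sigma_\pi\},\qquad
u_\pi=\E_{f\sim\pi}\frac{r_\pi\ell_f}{r_\pi+\beta\ell_f},
\end{equation}
with $u_\pi=0$ if $r_\pi=0$. All three are functions of $(x,y)$. Here $\sigma_\pi$ is a trimmed mean of the loss, $r_\pi$ is the probability of requesting the group label, and $u_\pi$ is the surrogate loss used in training.

The \emph{trimmed vote} $V_\pi$ is the following randomized predictor. Given $x$, choose a label $y_0$ that minimizes $\sigma_\pi(x,\cdot)$. Draw $f$ with probability proportional to
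\[
\frac{\pi(f)}{1+\beta\,\ell(f(x),y_0)/\sigma_\pi(x,y_0)},
\]
and predict $f(x)$. We read $0/0$ as $0$, and a positive number divided by $0$ as $\infty$.

For zero-one loss these objects are simple. If a $\pi$-fraction $p$ of the models errs on $(x,y)$, then $\sigma_\pi=r_\pi=u_\pi=\max\{p-\beta,0\}$. The trimmed vote removes mass $\beta$ from the models that disagree with the plurality (all of their mass, if they have less), and renormalizes.

\begin{algorithm}[t]
\caption{\name}\label{alg:main}
\begin{algorithmic}[1]
\Require Class-labeled data $\{(x_i,y_i)\}_{i=1}^n$, budget $m\le n$, and $\kappa,\delta$.
\State $M\gets\lfloor m/2\rfloor$ and $\tau\gets500\kappa D/M$.
\State Request the first $M$ group labels. Let $\hat p_g$ be the frequency of group $g$ among them, and $\hat p_0\gets1$.
\State $\hat q_g\gets(\sqrt{\hat p_g}+\sqrt\tau)^2$ for $0\le g\le G$; \ $\hat q\gets\min_g\hat q_g$; \ $\beta\gets\frac14\sqrt{\tau/\hat q}$.
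\State Define $c_g(z)=(\hat q/\hat q_g)\one[g=0\text{ or }z=g]$. Let $\pi_1$ and $\lambda_1$ be uniform on $\F$ and $\{0,\dots,G\}$.
\For{the remaining examples, renumbered $t=1,2,\dots$, until $M$ more labels have been requested}
\State $r_t\gets r_{\pi_t}(x_t,y_t)$ and $u_t\gets u_{\pi_t}(x_t,y_t)$. Draw $B_t\sim\mathrm{Bernoulli}(r_t)$.
\If{$B_t=1$}
\State Request $z_t$ and set $w_t\gets\sum_g\lambda_t(g)c_g(z_t)$.
\State $\pi_{t+1}(f)\propto\pi_t(f)\big/\big(1+\beta w_t\ell(f(x_t),y_t)/r_t\big)$.
\State $\lambda_{t+1}(g)\propto\lambda_t(g)\big(1+\beta c_g(z_t)u_t/r_t\big)$.
\Else
\State $\pi_{t+1}\gets\pi_t$ and $\lambda_{t+1}\gets\lambda_t$.
\EndIf
\EndFor
\Ensure $\hat f$, the uniform mixture of $V_{\pi_1},\dots,V_{\pi_T}$, where $T$ is the number of rounds run.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:main} spends half of its budget on upper estimates of the group proportions. It spends the other half on examples where the current vote has loss. The extra group $0$ is the whole population. Including it keeps the average loss small, and with it the rate at which labels are requested.

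\subsection{\name-Batch}\label{sec:batch}
Algorithm~\ref{alg:main} keeps a weight for every model. For zero-one loss, the following variant needs only two oracles. \emph{Weighted ERM} minimizes a nonnegatively weighted error count over $\F$. \emph{Weighted GDRO} minimizes the maximum of several such counts, each with an additive offset.

The inputs are $q$, a bound $\eta\ge\Lo$, and $\ep\le\eta$. Put $\beta=\ep/\eta$ and $s=\lceil C_1D/(q\eta\beta^2)\rceil$ for a large constant $C_1$. There is a one-batch version, with $\Gamma=1/q$, and a four-batch version, with $\Gamma=G$. In both, the first batch includes $\lceil\eta s\rceil$ random examples, which give group frequencies $\hat p_g$. Every sample below is fresh, and $\hat\E,\hat P$ refer to the current one.

\paragraph{Stage 1: An anchor model.}
Let $f_1$ be the ERM model on $s$ examples. The one-batch version sets $f_0=f_1$ and uses the constant weight $\omega=1/q$.

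The four-batch version trains two more models. For $j=2,3$, let $A_j$ be the event that one of $f_1,\dots,f_{j-1}$ errs. Take $s$ examples, annotate those in $A_j$, and let $f_j$ minimize
\[
\max\Big\{\hat P(f\text{ errs}),\ \max_g\hat P(f\text{ errs},\,A_j,\,z=g)/\hat p_g\Big\}.
\]
Set $f_0(x)=f_2(x)$ if $f_2(x)=f_3(x)$, and $f_0(x)=f_1(x)$ otherwise. Use the weight $\omega=2/\hat p_z$.

\paragraph{Stage 2: A committee that covers the anchor's mistakes.}
Define the indicators
\[
\err=\one[f_0\text{ errs}],\qquad \fix_h=\one[f_0\text{ errs},\ h\text{ does not}],\qquad \brk_h=\one[h\text{ errs},\ f_0\text{ does not}].
\]
Take $\lceil\Gamma s\rceil$ examples. The four-batch version annotates those with $\err=1$. For a multiset $\Com$ of models, put
\[
k_\Com=\sum_{h\in\Com}\fix_h,\qquad \Phi(\Com)=\hat\E[\omega H(k_\Com)]-\beta\sum_{h\in\Com}(\hat\E\,\brk_h+\eta),
\]
where $H(k)=1+\dots+1/k$ and $H(0)=0$. Start with $\Com$ empty and alternate two steps. First, delete members as long as some deletion does not lower $\Phi$. Second, find the model whose addition raises $\Phi$ the most; add it if the gain exceeds $\beta\eta$, and stop otherwise. At the end, let $k(x)$ be the number of members with $h(x)\ne f_0(x)$.

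\paragraph{Stage 3: A robust model.}
Take $s$ examples. Annotate each independently with probability $r$, where $r=1$ if $\err=1$ and $r=\min\{1,\beta k(x)\}$ otherwise. With $\phi_f=\ell_f+\fix_f/(k+1)$, let
\[
S_g(f)=\sum_{i\text{ annotated},\ z_i=g}\log\big(1+\beta\phi_f(x_i,y_i)/r_i\big),
\]
and let $\tilde f$ minimize $\max_gS_g(f)/\hat p_g$. The output predicts $\tilde f(x)$ with probability $k(x)/(k(x)+1)$, and $f_0(x)$ otherwise.

\section{Analysis}\label{sec:analysis}
We first record the guarantees of GDRO and ERM. We then bound the excess of \name{} and show that the bound is optimal. Last, we treat the batch variant and restricted learners. Proofs are in Appendix~\ref{app:proofs}. Throughout, $C$ and $c$ are positive universal constants, $\eta\in(0,1]$ is an upper bound on $\Lo$, and $\F$ is finite unless stated otherwise. Put
\[
\Rate_D(N)=\sqrt{\frac{\eta D}{qN}}+\frac D{qN}.
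\]

\begin{lemma}[standard]\label{lem:base}
With probability at least $1-\delta$, GDRO on $N$ fully annotated examples has excess at most $C\Rate_D(N)$. With probability at least $1-\delta$, ERM on $n$ class-labeled examples has worst-group loss at most $C(\eta+D/n)/q$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let the loss be $\kappa$-metric, let $1002\kappa D\le m\le n$, and put $\gamma=\sqrt{\kappa D/(qm)}$. Algorithm~\ref{alg:main} requests at most $m$ group labels, and with probability at least $1-\delta$,
\[
\Lr(\hat f)\le\Lo+C(\gamma+\gamma^2)\Big(\Lo+\frac m{\kappa n}\Big).
\]
\end{theorem}

The algorithm is told neither $\Lo$ nor $q$. When class labels are plentiful, the guarantee is multiplicative: the number of group labels controls the error \emph{relative} to the optimum. The bound $\eta$ is needed only to avoid spending more of the budget than the sample can support.

\begin{corollary}\label{cor:rate}
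Let the loss be $\kappa$-metric. For all $n\ge1$ and $m\ge0$, a learner that is given $\eta$ and requests at most $m$ group labels can achieve, with probability at least $1-\delta$, excess at most
\[
C\,\Rate_D(N),\qquad N=\min\Big\{n,\ \frac{m/\kappa+D}{\eta}\Big\}.
\]
In particular, $m\ge\kappa\eta n$ gives the fully supervised rate $C\Rate_D(n)$.
\end{corollary}

For zero-one loss, then, a chosen group label is worth $1/\eta$ fully annotated examples until the class labels run out. This cannot be improved. Let $\mathcal P(\eta,q)$ be the set of distributions with two groups, each of proportion at least $q$, and with $\Lo\le\eta$.

\begin{theorem}\label{thm:lower}
Let $\eta,q\in(0,1/16]$, let $d\ge1$ be an integer, and use zero-one loss. There is a class of $2^d$ binary classifiers with the following property. For all $n\ge1$ and $m\ge0$, every learner has, for some $P\in\mathcal P(\eta,q)$ and with probability at least $1/7$, excess at least
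\[
c\min\{1,\Rate_d(N)\},\qquad N=\min\{n,(m+d)/\eta\}.
\]
\end{theorem}

For this class and $\delta=1/10$ we have $D=\Theta(d)$, so the two bounds agree up to a constant for all $n$ and $m$.

Infinite classes can be reduced to finite ones without using any group labels. Suppose, as in \citep{barack}, that the loss is $L$-Lipschitz in a parameter from a ball of radius $R$ in $\mathbb R^d$. A net of at most $(1+2RLn)^d$ parameters raises $\Lo$ by at most $1/n$, and Theorem~\ref{thm:main} applies to the net. For VC classes we have the following.

\begin{corollary}\label{cor:vc}
Let $\F$ be a class of binary classifiers of VC dimension $d\ge1$, with zero-one loss. Given $q$, $\eta$ and $0<\ep\le\eta$, excess $\ep$ can be achieved with probability at least $1-\delta$ from
\[
m=O\Big(\frac{\eta^2D'}{q\ep^2}\Big),\qquad n=O\Big(\frac{\eta D'}{q\ep^2}\Big),\qquad D'=d\log\frac2{q\ep}+\log\frac G\delta .
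\]
With a larger $n$, not depending on $P$, the bound on $m$ holds with $D'=d\log\frac{2\eta}{q\ep}+\log\frac G\delta$.
\end{corollary}

For $\ep=\alpha\eta$, the last bound does not depend on $\eta$. We next turn to the batch variant.

\begin{theorem}\label{thm:batch}
Use zero-one loss, and let $q$, $\eta$ and $0<\ep\le\eta$ be given. Run \name-Batch with $\ep$ and $\delta$ divided by a suitable constant. With probability at least $1-\delta$, it has excess at most $\ep$ and uses
\[
m=O\Big(\Gamma\,\frac{\eta^2D}{q\ep^2}\Big),\qquad n=O\Big(\Gamma\,\frac{\eta D}{q\ep^2}\Big),
\]
$O\big(\frac{\Gamma\eta}\ep\log\frac{2\Gamma\eta}\ep\big)$ weighted ERM calls, and at most three weighted GDRO calls. Here $\Gamma=G$ for four batches and $\Gamma=1/q$ for one batch.
\end{theorem}

The last theorem shows that choice, improper prediction, more than one batch, and a condition on the loss are each needed for the full saving.

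\begin{theorem}\label{thm:sep}
Let $\eta,q\in(0,1/16]$, $d\ge1$ and $0<\ep\le\eta/512$. In each case below there is a class $\F$ such that, whatever $n$ is, achieving excess at most $\ep$ with probability greater than $6/7$ on all of $\mathcal P(\eta,q)$ requires $m\ge c\Lambda\,\eta^2d/(q\ep^2)$.
\begin{enumerate}
\item[(a)] The annotated indices are independent of the data. Here $\Lambda=1/\eta$ and $|\F|=2^d$.
\item[(b)] The learner is proper. Here $\Lambda=1/\eta$ and $|\F|\le\Lambda^d$.
\item[(c)] The learner uses one batch. Here $\Lambda=\min\{1/q,1/\eta\}$ and $|\F|\le\Lambda2^d$.
\item[(d)] The learner is unrestricted, and the loss is a suitable $\kappa$-metric loss, for any given $\kappa\ge2$. Here $\Lambda=\min\{\kappa,1/\eta\}$ and $|\F|\le\Lambda^d$.
\end{enumerate}
In (a)--(c) the loss is binary zero-one loss and $\F$ has VC dimension $d$.
\end{theorem}

Part (b) covers every method that ends by running GDRO or reweighted ERM over the benchmark class, however it selects, imputes or weights the group labels.

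\section{Conclusion}
When the learner chooses what to annotate, the fraction of the data that needs a group label is, in the minimax sense, of the order of the optimal worst-group error. This holds even if the groups cannot be predicted from the data. Our results are worst-case rates for randomized predictors; we have not optimized constants or run experiments. We leave open whether the factor $G$ in the oracle-based algorithm can be removed, and whether two or three batches can replace four.

\appendix
\section{Theoretical Proofs}\label{app:proofs}

\subsection{Notation}
We write $[K]=\{1,\dots,K\}$, and logarithms are natural. The model $f^*\in\F$ attains $\Lo$. For infinite classes we assume that it exists, along with the usual measurability conditions. For group $0$ we set $q_0=1$ and let $\Ls_0$ be the average loss, so $\Ls_0(f^*)\le\Lo$. Constants in $O(\cdot)$ are universal.

\subsection{Helper Results}
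We use two forms of the Chernoff bound. If $\hat\mu$ is the average of $s$ IID variables in $[0,b]$ with mean $\mu$, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:chernoff}
\hat\mu\le2\mu+Cbt/s\qquad\text{and}\qquad\mu\le2\hat\mu+Cbt/s.
\end{equation}
If the variables are Bernoulli, then with probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:root}
|\sqrt{\hat\mu}-\sqrt\mu|\le\sqrt{t/s}.
\end{equation}
The second form holds because the KL divergence between Bernoulli laws with means $a$ and $b$ is at least $(\sqrt a-\sqrt b)^2$.

\begin{lemma}\label{lem:mart}
Let $X_t\ge0$ be adapted and integrable, and let $\E_t$ be expectation given the past before step $t$. Each of the following holds, for all $T$ at once, with probability at least $1-e^{-D}$:
\[
\text{(i)}\ \ \sum_{t\le T}\log(1+X_t)\le\sum_{t\le T}\E_tX_t+D,\qquad
\text{(ii)}\ \ \sum_{t\le T}\E_t\frac{X_t}{1+X_t}\le\sum_{t\le T}\log(1+X_t)+D.
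\]
\end{lemma}
\begin{proof}
We have $\E_t(1+X_t)\le\exp(\E_tX_t)$ and $\E_t\frac1{1+X_t}\le\exp(-\E_t\frac{X_t}{1+X_t})$. So in each case, the exponential of the left sum minus the right sum is a nonnegative supermartingale that starts at $1$. By Ville's maximal inequality, it ever exceeds $e^D$ with probability at most $e^{-D}$.
\end{proof}

The next lemma is the only use of \eqref{eq:metric}. It says that a single prediction, made without seeing $y$, nearly achieves the surrogate loss for every $y$.

\begin{lemma}[trimming]\label{lem:trim}
Let the loss be $\kappa$-metric and $\beta\in(0,1/4]$. For every $\pi$ and $(x,y)$,
\[
u_\pi\le r_\pi\le\kappa u_\pi\qquad\text{and}\qquad\ell(V_\pi(x),y)\le(1+12\beta)\,u_\pi .
\]
\end{lemma}
\begin{proof}
Fix $\pi$ and $x$. Write $\sigma(y')=\sigma_\pi(x,y')$, and let $\sigma,r,u,\ell_f$ denote the values at $y$. The value $v=1$ is feasible in \eqref{eq:sru}, so $\sigma\le1$ and hence $\sigma\le r\le\kappa\sigma$.

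If $\sigma=0$, then $r=u=0$. Otherwise continuity gives $\E_\pi[\ell_f/(\sigma+\beta\ell_f)]=1$. Since $r\ge\sigma$,
\[
\sigma=\E_\pi\frac{\sigma\ell_f}{\sigma+\beta\ell_f}\le u\le\E_\pi\frac{r\ell_f}{\sigma+\beta\ell_f}=r.
\]
This proves the first claim.

For any label $y'$, put $t_{y'}(f)=\ell(f(x),y')/\sigma(y')\in[0,\infty]$. Let $\psi(t)=t/(1+\beta t)$, with $\psi(\infty)=1/\beta$. Letting $v\downarrow\sigma(y')$ in \eqref{eq:sru} gives
\begin{equation}\label{eq:psi}
\E_\pi\psi(t_{y'}(f))\le1 .
\end{equation}
For $t>4$ we have $\psi(t)>2$, so $\pi(t_{y'}>4)<1/2$. Therefore some model $h$ has both $t_y(h)\le4$ and $t_{y_0}(h)\le4$.

Take any $f$ with $t_{y_0}(f)<\infty$. By \eqref{eq:metric} and $\sigma(y_0)\le\sigma$,
\[
\ell_f\le\kappa\big(\ell(f(x),y_0)+\ell(h(x),y_0)+\ell(h(x),y)\big)\le\kappa\sigma\,(t_{y_0}(f)+8).
\]
Also $\ell_f\le1$. Together these give
\begin{equation}\label{eq:dom}
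\ell_f\le r\,(t_{y_0}(f)+8).
\end{equation}

The trimmed vote reweights $\pi$ by $k(f)=1/(1+\beta t_{y_0}(f))=1-\beta\psi(t_{y_0}(f))$. By \eqref{eq:psi}, $\E_\pi k\ge1-\beta$. If $r=0$, then \eqref{eq:dom} gives $\ell_f=0$ whenever $k(f)>0$, so the vote has zero loss. If $r>0$, then \eqref{eq:dom} gives $1+\beta\ell_f/r\le(1+8\beta)(1+\beta t_{y_0}(f))$. Thus $k(f)\le(1+8\beta)\,r/(r+\beta\ell_f)$, which also holds when $k(f)=0$. Hence
\[
\ell(V_\pi(x),y)=\frac{\E_\pi[k(f)\ell_f]}{\E_\pi k}\le\frac{1+8\beta}{1-\beta}\,u\le(1+12\beta)u.\qedhere
\]
\end{proof}

\subsection{Warm-up: Proof of Lemma~\ref{lem:base}}
Put $\alpha=D/(qN)$. The first claim is trivial if $\alpha>1/8$. Otherwise every group has at least $qN/2$ examples, except with probability $Ge^{-D}$. Bernstein's inequality within each group bounds the error of each empirical per-group loss by $O(\sqrt{\Ls_g(f)\alpha}+\alpha)$, except with total probability $2|\F|Ge^{-D}$. So the worst-group loss $L$ of GDRO satisfies $L\le\Lo+O(\sqrt{L\alpha}+\alpha)$. Solving gives $L\le\Lo+O(\sqrt{\Lo\alpha}+\alpha)$.

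For ERM, \eqref{eq:chernoff} and a union bound over $\F$ give average loss $O(\eta+D/n)$. The loss on any group is at most $1/q$ times the average loss. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
The algorithm requests at most $2M\le m$ labels. The assumption on $m$ gives $M\ge500\kappa D$, so $\tau\le1$. Put $\rho=\sqrt{\tau/q}=O(\gamma)$.

\subsubsection{Group proportions}
We always have $\hat q\ge\tau$ and $\hat q_0\le4$. By \eqref{eq:root}, except with probability $2Ge^{-D}$, every $g$ satisfies $\sqrt{q_g}\le\sqrt{\hat q_g}\le\sqrt{q_g}+2\sqrt\tau$. Condition on the first $M$ examples and suppose this holds. Then
\begin{equation}\label{eq:qs}
1\le\hat q_g/q_g\le(1+2\rho)^2,\qquad \beta\le\tfrac14\min\{1,\rho\}.
\end{equation}

We analyze the loop as though it ran through all $n-M$ remaining examples. The bounds will hold for all $T$ at once, and so at the round where it actually stops. Define $w_t$ in every round by the formula in the algorithm, and read $B_t/r_t$ as $0$ when $r_t=0$. Note that $c_g(z)$ and $w_t$ lie in $[0,1]$.

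\subsubsection{The two updates cancel}
In a round with $B_t=1$, write $\ell_f=\ell(f(x_t),y_t)$. The normalizer of the update of $\pi$ is
\[
1-\E_{\pi_t}\frac{\beta w_t\ell_f}{r_t+\beta w_t\ell_f}\le1-\beta w_t\,\E_{\pi_t}\frac{\ell_f}{r_t+\beta\ell_f}=1-\beta w_tu_t/r_t .
\]
The normalizer of the update of $\lambda$ is $1+\beta w_tu_t/r_t$. So the product of the two is at most $1$. Define
\[
X_t^*=\beta B_tw_t\ell(f^*(x_t),y_t)/r_t,\qquad X_t^g=\beta B_tc_g(z_t)u_t/r_t .
\]
Then, for every $g\in\{0,\dots,G\}$ and every $T$,
\[
1\ge\pi_{T+1}(f^*)\lambda_{T+1}(g)\ge\frac1{|\F|(G+1)}\prod_{t\le T}\frac{1+X_t^g}{1+X_t^*}.
\]
Taking logarithms,
\begin{equation}\label{eq:cancel}
\sum_{t\le T}\log(1+X_t^g)\le\sum_{t\le T}\log(1+X_t^*)+D.
\end{equation}

\subsubsection{Population surrogate loss}
Let $U_{t,g}$ be the population mean of the function $u_{\pi_t}$ on group $g$. The distributions $\pi_t$ and $\lambda_t$ are determined by the past, so by \eqref{eq:qs},
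\[
\E_tX_t^*\le\beta\sum_g\lambda_t(g)\frac{\hat q}{\hat q_g}\,q_g\Ls_g(f^*)\le\beta\hat q\Lo .
\]
Lemma~\ref{lem:trim} gives $X_t^g\le\beta$. Since $u_t=0$ whenever $r_t=0$,
\[
\E_t\frac{X_t^g}{1+X_t^g}\ge\frac{\E_tX_t^g}{1+\beta}=\frac{\beta}{1+\beta}\cdot\frac{\hat q\,q_g}{\hat q_g}\,U_{t,g}.
\]
Apply Lemma~\ref{lem:mart}(i) to $X^*$ and Lemma~\ref{lem:mart}(ii) to each $X^g$, and combine them with \eqref{eq:cancel}. Because $\beta^2\hat q=\tau/16$, we have $3D/(\beta\hat q)=48\beta D/\tau$. So for all $g$ and $T$,
\begin{equation}\label{eq:key}
\sum_{t\le T}U_{t,g}\le(1+\beta)\frac{\hat q_g}{q_g}\Big(\Lo T+\frac{48\beta D}\tau\Big).
\end{equation}

\subsubsection{The budget lasts long enough}
By Lemma~\ref{lem:trim}, $\E_tB_t\le\kappa U_{t,0}$. Also $\log(1+B_t)\ge B_t/2$. Lemma~\ref{lem:mart}(i) for $B_t$, followed by \eqref{eq:key} with $g=0$, gives
\[
\sum_{t\le T}B_t\le2\kappa\sum_{t\le T}U_{t,0}+2D\le10\kappa\Lo T+\frac{120\kappa D}\tau+2D\le10\kappa\Lo T+\frac M2 .
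\]
Now let $T$ be the last round. If the loop stopped after $M$ requests, then $M/T\le20\kappa\Lo$. Otherwise $T=n-M\ge n/2$, so $M/T\le m/n$. In both cases
\begin{equation}\label{eq:T}
\frac{48D}{\tau T}=\frac{48M}{500\kappa T}\le2\Big(\Lo+\frac m{\kappa n}\Big).
\end{equation}

By Lemma~\ref{lem:trim}, $\Ls_g(\hat f)\le(1+12\beta)\frac1T\sum_{t\le T}U_{t,g}$. With \eqref{eq:qs}, \eqref{eq:key} and \eqref{eq:T}, this yields
\[
\Ls_g(\hat f)\le(1+16\beta)(1+2\rho)^2\Big(\Lo+2\beta\Big(\Lo+\frac m{\kappa n}\Big)\Big).
\]
Since $\beta\le\frac14\min\{1,\rho\}$, both $(1+2\rho)^2-1$ and $\beta(1+2\rho)^2$ are $O(\rho+\rho^2)$. This gives the stated bound. The total failure probability is at most $(3G+3)e^{-D}\le\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}
Let $m'=\min\{m,\lfloor\kappa\eta n\rfloor\}$. If $m'\ge n$, annotate everything and apply Lemma~\ref{lem:base}. If $m'<1002\kappa D$, then $\eta N=O(D)$. In that case ERM has worst-group loss $O(D/(qN))$ by Lemma~\ref{lem:base}.

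Otherwise run Algorithm~\ref{alg:main} with budget $m'$, and put $N'=m'/(\kappa\eta)\ge N/2$. Then $\gamma^2=D/(q\eta N')$ and $\Lo+m'/(\kappa n)\le2\eta$. By Theorem~\ref{thm:main}, the excess is $O(\eta\gamma+\eta\gamma^2)=O(\Rate_D(N'))$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
\subsubsection{A testing lemma}
Let $\theta_1,\dots,\theta_d$ be independent and uniform on $[K]$, with $K\ge2$. Suppose the law of $(x,y)$ does not depend on $\theta$. Suppose also that there are $d$ disjoint sets of values of $(x,y)$, called \emph{cells}, such that the law of $z$ given $(x,y)$ depends only on $\theta_j$ in cell $j$, and not on $\theta$ outside the cells.

Fix a reference law for the group labels in each cell. For a procedure and a cell $j$, let $P_k$ be the law of its transcript given $\theta_j=k$. Let $Q$ be the law of the transcript when cell $j$ follows the reference law.

\begin{lemma}\label{lem:cells}
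Suppose a learner makes at most $\mu$ requests inside the cells, in expectation over $\theta$ and the data, and outputs distributions $\nu_1,\dots,\nu_d$ on $[K]$. Suppose that for each $j$, every procedure with at most $8\mu/d$ requests in cell $j$ satisfies
\[
\frac1K\sum_k\min\{\KL(P_k\|Q),\KL(Q\|P_k)\}\le\frac1{32}.
\]
Then $W=\frac1d\sum_j(1-\nu_j(\theta_j))$ is at least $1/8$ with probability at least $1/7$.
\end{lemma}
\begin{proof}
By Pinsker's and Jensen's inequalities, such a procedure guesses $\theta_j$ with probability at most $1/K+\sqrt{1/64}\le5/8$. Let $N_j$ be the number of the learner's requests in cell $j$. Consider the procedure that runs the learner, aborts if $N_j$ is about to exceed $8\mu/d$, and otherwise guesses according to $\nu_j$. It shows that $\E\,\nu_j(\theta_j)\le5/8+\Pr(N_j>8\mu/d)$.

By Markov's inequality, these last probabilities sum to at most $d/8$. So $\E W\ge1/4$. As $W\le1$, we get $\Pr(W\ge1/8)\ge1/7$.
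\end{proof}

By the chain rule, each divergence in the lemma is the expected sum, over the requests in cell $j$, of a divergence between Bernoulli laws. For means $a$ and $b$, in that order, the latter is at most $(a-b)^2/(b(1-b))$. A failure probability of $1/7$ for random $\theta$ implies the same for some fixed $\theta$.

\subsubsection{The slot construction}\label{app:slots}
Take $K\ge2$ and $\Delta>0$ with
\begin{equation}\label{eq:feas}
2q(1+\Delta)\le1/2,\qquad K\eta(1+\Delta)\le4 .
\end{equation}
Cell $j$ consists of $K$ atoms of the law of $(x,y)$, the \emph{slots} $(j,k)$, each of mass $\eta/(8d)$. An example in slot $(j,k)$ belongs to group $1$ with probability $2q$ if $k=\theta_j$, and with probability $2q(1+\Delta)$ otherwise. By \eqref{eq:feas}, the slots have total mass at most $1/2$ and group-$1$ mass at most $q$. Neither total depends on $\theta$. The remaining mass goes to a \emph{null atom}, split between the groups so that $q_1=q$.

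The class has one model $f_\vartheta$ for each $\vartheta\in[K]^d$. It has loss $1$ on the slots $(j,\vartheta_j)$ and loss $0$ elsewhere. Then $\Ls_1(f_\theta)=\eta/4$ and $\Ls_2(f_\theta)\le\eta/(8(1-q))\le\eta/4$. So $\Lo\le\eta/4$, and the distribution is in $\mathcal P(\eta,q)$.

Suppose a predictor has loss $\nu_j(k)$ on slot $(j,k)$, where each $\nu_j$ is a distribution. Its loss on group $1$ is at least $(\eta/4)(1+\Delta W)$, so
\begin{equation}\label{eq:excess}
\text{its excess is at least }\eta\Delta W/4 .
\end{equation}

\subsubsection{Completing the proof}
Take $K=2$ and $\Y=\{1,2\}$. Slot $(j,k)$ is the example $x=j$, $y=k$, and the null atom is $x=0$, $y=1$. The class consists of all classifiers on $\{0,\dots,d\}$ with $f(0)=1$. The losses of any randomized classifier on the two slots of a cell sum to $1$, so \eqref{eq:excess} applies to every learner.

The learner can request only examples that are in its sample. So its expected number of requests in the cells is at most $\mu=\max\{d,\min\{m,\eta n\}\}$. Put
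\[
\gamma^2=d/(q\mu),\qquad\Delta=c_0\min\{\gamma+\gamma^2,1/\eta\},\qquad c_0=2^{-11}.
\]
Then $q\Delta\le2c_0$ and $\eta\Delta\le c_0$, so \eqref{eq:feas} holds. As the reference law, give both slots the rate $2q(1+\Delta)$. Then
\[
\KL(P_k\|Q)\le\frac{8\mu}d\cdot\frac{4q\Delta^2}{1+\Delta}\le\frac{32\min\{\Delta^2,\Delta\}}{\gamma^2}\le64c_0=\frac1{32}.
\]
By Lemma~\ref{lem:cells}, with probability at least $1/7$ the excess is at least $\eta\Delta/32=\frac{c_0}{32}\min\{1,\Rate_d(\mu/\eta)\}$. If $\eta n\ge d$, then $\mu/\eta\le N$ and we are done.

If $\eta n<d$, then $N=n$ and $\Rate_d(n)\le2d/(qn)$. Keep the class and change the distribution. Each $x=j\in[d]$ has mass $\min\{q/d,1/(2n)\}$, has label $\theta_j$, and lies in group $1$. The null atom again makes $q_1=q$. Now $\Lo=0$.

Each $j$ is absent from the sample with probability at least $1/2$. So the learner's average error probability $W$ on these $d$ points has mean at least $1/4$. With probability at least $1/7$ we have $W\ge1/8$, and then the loss on group $1$ is at least $\frac18\min\{1,d/(2qn)\}$. \qed

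\subsection{Proof of Corollary~\ref{cor:vc}}
Put $\zeta=q\ep$. From a separate class-labeled sample we build a finite class of log-size $O(D')$. With probability at least $1-\delta/2$, it contains a model $f'$ with
\begin{equation}\label{eq:cover}
P(f'\text{ errs},\ f^*\text{ does not})\le3\zeta .
\end{equation}
Then $\Lr(f')\le\Lo+3\ep\le4\eta$. Corollary~\ref{cor:rate} for the finite class gives excess $O(\ep)$ with the stated $m$ and $n$, and rescaling $\ep$ finishes the proof.

\emph{First bound.} For a family of sets of VC dimension $d$, a sample of size $O((d\log(2/\zeta)+\log(2/\delta))/\zeta)$ meets every member of probability greater than $\zeta$, with probability at least $1-\delta/2$ \citep{behw}. Apply this to the sets $\{f\ne f^*\}$, and keep one model for each labeling of the sample. The model that agrees with $f^*$ on the sample satisfies \eqref{eq:cover}. By Sauer's lemma, the log of the number of models kept is $O(D')$.

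\emph{Second bound.} Let $J=\lceil2\eta/\zeta\rceil$. Boolean combinations of at most $J+3$ error sets $\{f(x)\ne y\}$ form a family of finite VC dimension. Take a sample large enough that $|\hat P-P|\le\zeta$ on this family, with probability at least $1-\delta/2$. As labels are binary, a disagreement set is the symmetric difference of two error sets.

The set $\F_0=\{f:\hat P(f\text{ errs})\le2\eta\}$ contains $f^*$. Fix $f_0\in\F_0$ and start with $R=\emptyset$. While some $f\in\F_0$ has
\[
\hat P(f_0\text{ errs},\ f\text{ does not},\ x\notin R)>\zeta,
\]
add $\{f\ne f_0\}$ to $R$. Each step covers more than $\zeta$ of the errors of $f_0$, so there are at most $J$ steps. Hence $\hat P(R)\le4\eta J\le12\eta^2/\zeta$.

Let $f^R$ equal $f$ on $R$ and $f_0$ elsewhere. By the stopping rule, $\hat P((f^*)^R\text{ errs},\ f^*\text{ does not})\le\zeta$. Under any probability measure, a class of VC dimension $d$ has an $\alpha$-cover in disagreement probability consisting of at most $e(d+1)(2e/\alpha)^d$ of its members \citep{haussler}. Take such a cover under $\hat P(\cdot\mid R)$ with $\alpha=\zeta^2/(12\eta^2)$, or any single model if $\hat P(R)=0$. Keep $f^R$ for each $f$ in the cover.

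The log-size of this class is $O(d\log(2\eta/\zeta))$. It contains a model $f'$ with $\hat P(f'\ne(f^*)^R)\le\zeta$. The event in \eqref{eq:cover} then has empirical probability at most $2\zeta$. It is a combination of at most $J+3$ error sets, so \eqref{eq:cover} holds. \qed

\subsection{Proof of Theorem~\ref{thm:batch}}
We show that the excess is $O(\beta\eta)=O(\ep)$ with probability $1-O(\delta)$. Each stage is analyzed conditionally on the earlier ones. The choice of $s$ gives
\begin{equation}\label{eq:s}
D/(qs)=O(\beta^2\eta).
\end{equation}
By \eqref{eq:root}, for large $C_1$ we may assume that $q_g/(1+\beta)\le\hat p_g\le(1+\beta)q_g$ for all $g$. In both versions, then, $1/q_z\le\omega\le4/q$.

\subsubsection{The anchor}
We claim that
\begin{equation}\label{eq:anchor}
\E\,\err=O(\eta),\qquad\E[\omega\,\err]=O(\Gamma\eta).
\end{equation}
By \eqref{eq:chernoff}, $f_1$ has average error $O(\eta)$. This proves the claim for one batch.

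For four batches, apply \eqref{eq:chernoff} to every term of the Stage 1 objective and every $f\in\F$, and use \eqref{eq:s}. The objective is $O(\eta)$ at $f^*$, and hence at $f_j$. So for $j=2,3$ and every $g$,
\[
P(f_j\text{ errs})=O(\eta),\qquad P(f_j\text{ errs},\,A_j\mid z=g)=O(\eta).
\]
If $f_0$ errs, then at least two of $f_1,f_2,f_3$ err. In that case, for some $j\in\{2,3\}$, the model $f_j$ errs and $A_j$ holds. Thus $\Ls_g(f_0)=O(\eta)$ for every $g$. Since $\E[\omega\,\err]\le4\sum_g\Ls_g(f_0)$, the claim follows.

\subsubsection{The committee}
By \eqref{eq:chernoff}, \eqref{eq:s} and \eqref{eq:anchor}, we may assume that on the Stage 2 sample
\[
\hat\E[\omega\,\err]=O(\Gamma\eta),\qquad\hat\E\,\brk_{f^*}=O(\eta),\qquad\E\,\brk_h\le2\hat\E\,\brk_h+O(\eta)\ \text{ for all }h\in\F.
\]
After a round of deletions, every member $h$ has $\hat\E[\omega\,\fix_h/k_\Com]>\beta(\hat\E\,\brk_h+\eta)$. Also $\sum_{h\in\Com}\fix_h/k_\Com\le\err$. Summing over the members gives
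\begin{equation}\label{eq:size}
\beta\sum_{h\in\Com}(\hat\E\,\brk_h+\eta)\le\hat\E[\omega\,\err]=O(\Gamma\eta).
\end{equation}
At these times, therefore, $|\Com|=O(\Gamma/\beta)$ and $\Phi(\Com)=O(\Gamma\eta\log(2\Gamma/\beta))$. The potential starts at $0$, never decreases, and rises by more than $\beta\eta$ at each addition. So there are $O((\Gamma/\beta)\log(2\Gamma/\beta))$ additions.

The gain from adding $h$ is $\hat\E[\omega\,\fix_h/(k_\Com+1)]-\beta\hat\E\,\brk_h-\beta\eta$. Maximizing it is one weighted ERM call, with weight $\omega/(k_\Com+1)$ where $\err=1$ and weight $\beta$ elsewhere. At termination the gain of $f^*$ is at most $\beta\eta$, so
\[
\hat\E[\omega\,\fix_{f^*}/(k_\Com+1)]=O(\beta\eta).
\]

There are $\exp(O(\Gamma D/\beta))$ multisets of size $O(\Gamma/\beta)$. Apply \eqref{eq:chernoff} to this quantity for each of them, with $b=4/q$ and $t=O(\Gamma D/\beta)$. The sample has at least $\Gamma s$ examples, so the additive term is $O(D/(\beta qs))=O(\beta\eta)$. Hence the same bound holds for the population mean. Since $k\ge k_\Com$ and $\omega\ge1/q_z$, every group satisfies $\E[\fix_{f^*}/(k+1)\mid z=g]=O(\beta\eta)$. That is,
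\begin{equation}\label{eq:phi}
\E[\phi_{f^*}\mid z=g]\le\Lo+O(\beta\eta).
\end{equation}
Finally, $\one[h\ne f_0]\le\brk_h+\err$. So \eqref{eq:anchor} and \eqref{eq:size} give
\begin{equation}\label{eq:mass}
\beta\,\E\,k(x)=O(\Gamma\eta).
\end{equation}

\subsubsection{The robust model}
For $f\in\F$, let $f^\flat$ follow $f$ with probability $k/(k+1)$ and $f_0$ otherwise. The output is $\hat f=\tilde f^\flat$. Pointwise,
\begin{equation}\label{eq:flat}
\ell(f^\flat(x),y)\le(1+\beta)\frac{r}{r+\beta}\,\phi_f .
\end{equation}
To see this, note that the left side equals $\phi_f$ if $\err=1$, and $\frac k{k+1}\phi_f$ if $\err=0$. If $r=1$, the right side is $\phi_f$. If $r<1$, then $\err=0$ and $r/(r+\beta)=k/(k+1)$.

Let $B_i$ indicate that example $i$ of Stage 3 is annotated. Fix $f$ and $g$, and put $X_i=\beta B_i\one[z_i=g]\phi_f(x_i,y_i)/r_i$. Then $S_g(f)=\sum_i\log(1+X_i)$. Using $\phi_f\le1$ and \eqref{eq:flat},
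\[
\E X_i\le\beta q_g\E[\phi_f\mid z=g],\qquad\E\frac{X_i}{1+X_i}\ge\frac{\beta q_g}{1+\beta}\Ls_g(f^\flat).
\]
Apply Lemma~\ref{lem:mart} for all $f$ and $g$. With \eqref{eq:phi} and the definition of $\tilde f$, it gives
\[
\frac{\beta sq_g}{1+\beta}\Ls_g(\hat f)\le S_g(\tilde f)+D\le\hat p_g\max_{g'}\frac{\beta sq_{g'}(\Lo+O(\beta\eta))+D}{\hat p_{g'}}+D .
\]
Therefore $\Ls_g(\hat f)\le(1+\beta)^3(\Lo+O(\beta\eta))+O(D/(\beta qs))=\Lo+O(\beta\eta)$.

Each summand of $S_g(f)$ depends on $f$ only through whether $f$ errs on that example, and is no smaller when it does. So $\tilde f$ is found by one weighted GDRO call.

\subsubsection{Resources}
The algorithm uses $O(\Gamma s)$ examples. The expected number of requests is $O(\eta s)$ for the proportions and Stage 1. It is $O(\Gamma\eta s)$ for Stage 2 by \eqref{eq:anchor}, and $O(\Gamma\eta s)$ for Stage 3 by \eqref{eq:anchor} and \eqref{eq:mass}. By \eqref{eq:chernoff}, the actual total is $O(\Gamma\eta s)=O(\Gamma\eta^2D/(q\ep^2))$.

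The four batches are: the random examples together with $A_2$; then $A_3$; then Stage 2; then Stage 3. In the one-batch version, $f_0$ and $\Com$ use no group labels. So the Stage 3 requests can be submitted together with the random examples. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}
Put $\Delta=128\ep/\eta\le1/4$. In each case the excess will be at least $\eta\Delta W/8$, which exceeds $\ep$ when $W\ge1/8$.

Parts (a), (b) and (d) use the construction of Appendix~\ref{app:slots} with $2\le K\le1/\eta$, so \eqref{eq:feas} holds. As the reference law, give every slot of the cell the rate $2q(1+\Delta)$. Let $N_{jk}$ be the number of requests in slot $(j,k)$. Then $\KL(Q\|P_k)\le4q\Delta^2\,\E_QN_{jk}$, and the average over $k$ is at most $32\mu q\Delta^2/(Kd)$. By Lemma~\ref{lem:cells}, a successful learner needs
\begin{equation}\label{eq:need}
\mu>\frac{Kd}{1024\,q\Delta^2}=cK\frac{\eta^2d}{q\ep^2}.
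\end{equation}

\emph{(a) Random annotation.} Use the instance with $K=2$ from Theorem~\ref{thm:lower}. The cells have total mass $\eta/4$, so we may take $\mu=\eta m$ in \eqref{eq:need}.

\emph{(b) Proper learners.} Take $K=\lfloor1/\eta\rfloor$ and $\mu=m$. Slot $(j,k)$ has its own feature value $x=(j,k)$, and every class label is $1$. The model $f_\vartheta$ predicts $2$ at the points $(j,\vartheta_j)$ and $1$ elsewhere. This class shatters one point from each cell and no two points from the same cell, so it has VC dimension $d$. For a mixture of its models, let $\nu_j$ be the law of $\vartheta_j$. Then \eqref{eq:excess} applies.

\emph{(d) General losses.} Take $K=\lfloor\min\{\kappa,1/\eta\}\rfloor$, $\mu=m$, and $\A=\Y=\{0,\dots,K\}$. Let $\ell(0,0)=0$, let $\ell(a,y)=1/K$ if $a$ and $y$ are distinct and nonzero, and let $\ell=1$ otherwise. The three losses on the right of \eqref{eq:metric} sum to at least $1/K$ unless $a=b=y=y'=0$. So the loss is $\kappa$-metric.

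Slot $(j,k)$ is $x=j$, $y=k$, and the null atom is $x=y=0$. The models are $f_\vartheta(j)=\vartheta_j$, with $f_\vartheta(0)=0$. Compared with Appendix~\ref{app:slots}, each loss $v$ on a slot becomes $1/K+(1-1/K)v$. So $\Ls_1(f_\theta)\le(\eta/4)(2+\Delta)\le\eta$. Every slot has rate at least $2q$, so $\Ls_2(f_\theta)\le2\Ls_0(f_\theta)\le\Ls_1(f_\theta)$. Hence $\Lo\le\Ls_1(f_\theta)\le\eta$.

At $x=j\ge1$, predicting $0$ is never better than any other prediction. We may therefore assume that the learner predicts from a distribution $\nu_j$ on $[K]$. Its excess is at least $(1-1/K)\eta\Delta W/4\ge\eta\Delta W/8$, so \eqref{eq:need} applies.

\emph{(c) One batch.} Let $K=\lfloor\min\{1/(4q),1/\eta\}\rfloor$, $p=4q$ and $a=\eta/(4d)$. The features are the pairs $(k,j)\in[K]\times[d]$ and a null atom with label $1$. Call $\{k\}\times[d]$ \emph{region} $k$. At each $(k,j)$, label $1$ has mass $a$ and label $2$ has mass $pa$. The regions have total mass at most $5/16$. The class consists of the classifiers that predict $2$ only within a single region. It has VC dimension $d$ and at most $K2^d$ members.

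The law of $(x,y)$ is now fixed, and hence so is the law of the learner's batch. Choose a region $k^*$ that receives at most $\mu=m/K$ requests in expectation. Its $d$ points are the cells. Draw $\theta_j\in\{-1,+1\}$ uniformly. At $(k^*,j)$, every example with label $2$ is in group $1$, and an example with label $1$ is in group $1$ with probability $p(1+\theta_j\Delta)$. The other regions lie in group $2$. The null atom carries group-$1$ mass exactly $q$. Since $dpa=q\eta$,
\[
q\le q_1\le q(1+3\eta)\le19q/16 .
\]

Let $f_\theta$ predict $2$ exactly at the points $(k^*,j)$ with $\theta_j=-1$. Its errors in group $1$ have mass between $q\eta(1-\Delta)$ and $q\eta$, so $12\eta/19\le\Ls_1(f_\theta)\le\eta$. Its errors in group $2$ have mass at most $da+Kdpa\le\eta/2$. As $q_2\ge0.9$, we get $\Ls_2(f_\theta)\le5\eta/9<12\eta/19$. Thus $\Lo\le\Ls_1(f_\theta)\le\eta$.

Disagreeing with $f_\theta$ at $(k^*,j)$ adds mass $pa\Delta$ to the errors in group $1$. So a predictor that disagrees with $f_\theta$ on these points with average probability $W$ has excess at least $q\eta\Delta W/q_1\ge\eta\Delta W/2$.

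Apply Lemma~\ref{lem:cells} with two values per cell and reference rate $p$ for the examples with label $1$. Each request contributes divergence at most $p\Delta^2/(1-p)\le6q\Delta^2$. A successful learner therefore needs $48\mu q\Delta^2/d>1/32$, that is, $m\ge cK\eta^2d/(q\ep^2)$. \qed

\end{document}
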